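# A Short Proof of Consistency for Histogram Regression with Data-dependent Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nobel (1996) proved that histogram regression estimates built on data-dependent partitions are strongly $L_2$-consistent for bounded responses, provided that the cells shrink, that $o(n)$ cells meet each compact set, and that the partitioning numbers are $e^{o(n)}$. We give a short, self-contained proof of this theorem with its hypotheses unchanged.

The proof looks only at the signs of sums over cells. The region where the estimate lies below a given level and the regression function lies above it is, up to a set of small probability, a union of $o(n)$ cells. One elementary deviation bound, applied to that union, shows that the region contributes little error. No bias–variance decomposition, auxiliary estimate, covering number or approximation by continuous functions is needed. The same argument handles conditional medians.

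*Key words and phrases.* Regression estimation, data-dependent partitions, strong consistency, level sets, symmetrization.

## 1 Introduction

Consider a random pair $(X,Y)$ with values in $\mathbb{R}^d\times[-K,K]$, where $K>0$. Write $P$ for the law of $X$, and
$$r(x)=E(Y\mid X=x)\in[-K,K]$$
for the regression function. The data $T_n=(X_1,Y_1),\dots,(X_n,Y_n)$ are the first $n$ terms of a sequence of independent copies of $(X,Y)$.

All partitions below divide $\mathbb{R}^d$ into finitely or countably many Borel cells. A *partitioning rule* $\psi_n$ is a fixed map from samples of size $n$ to partitions, and $\psi_n[x]$ denotes the cell of $\psi_n(T_n)$ in which $x$ falls. The histogram estimate averages the responses in that cell:
$$\hat r_n(x)=\frac{\sum_{i=1}^n Y_i\,I\{X_i\in\psi_n[x]\}}{\sum_{i=1}^n I\{X_i\in\psi_n[x]\}},\tag{1}$$
with $0/0=0$. The estimates are *strongly $L_2$-consistent* if $\int|\hat r_n-r|^2\,dP\to0$ with probability one. The difficulty in proving this is that the same data choose the cells and supply the averages.

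### 1.1 Discussion of Related Work

Early consistency theorems for such estimates are due to Gordon and Olshen (1980, 1984) and to Breiman, Friedman, Olshen and Stone (1984). They restrict the shape of the cells and require each cell to hold many observations. Nobel (1996) replaced these restrictions by two counting conditions, and his theorem is the one proved here.

The earlier proofs known to us, of this theorem and of its close relatives, follow three routes.

1. Nobel (1996) bounds the covering numbers of piecewise-defined function classes, quotes a uniform deviation inequality for such classes, and reaches infinite partitions by truncating them to a compact set. He then separates bias from variance. This takes three applications of the resulting uniform law and two auxiliary estimates, one of them built from a continuous approximation of $r$.

2. Györfi, Kohler, Krzyżak and Walk (2002, Theorem 13.1) treat a truncated histogram as a least squares estimate. They allow unbounded responses, under stronger growth conditions. Their proof rests on general least squares theory, covering numbers and continuous approximation.

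3. Lugosi and Nobel (1996) study density estimation and classification with finite partitions; see also Devroye, Györfi and Lugosi (1996, Chapter 21). They compare the histogram with its population counterpart by applying the Vapnik–Chervonenkis inequality to unions of cells. They then compare that counterpart with the target through a continuous approximation. This route can be adapted to bounded regression. It is the simplest of the three and the closest to ours.

Each route bounds an estimation error and an approximation error for functions. We instead approximate one set by a union of cells. The cells are selected by a compact subset of a level set of $r$, which does two jobs: only $o(n)$ cells meet it, and small cells that meet it stay close to it. As a result there is no separate bias term, and infinite partitions need no truncation.

Several ingredients are borrowed. Counting unions of cells is the idea of Lugosi and Nobel (1996). Lemma 1 is a variant of their inequality, and we prove it by the classical symmetrization argument of Vapnik and Chervonenkis (1971), in the convex form found in van der Vaart and Wellner (1996, Section 2.3). Recovering a real-valued estimate from threshold decisions is the principle behind the reductions of Langford and Zadrozny (2005) and Langford, Oliveira and Zadrozny (2006). The threshold losses in Section 3 are essentially the elementary scores of Schervish (1989) and Ehm, Gneiting, Jordan and Krüger (2016). Level sets are also described by signs of sums in isotonic regression; see Jordan, Mühlemann and Ziegel (2019). What we believe to be new is the proof of Proposition 1 and its use to obtain the theorem.

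### 1.2 Statement of Main Result

Two numbers measure the size of a family $\Pi$ of partitions. For $V\subseteq\mathbb{R}^d$, the *restricted cell count* is
$$m(\Pi:V)=\sup_{\pi\in\Pi}\,\bigl|\{A\in\pi: A\cap V\neq\emptyset\}\bigr|.$$
The *partitioning number* $\Delta_n^*(\Pi)$ is the largest number of distinct unordered partitions that the members of $\Pi$ induce on a set of $n$ points. It also bounds the number induced on any smaller set.

**Theorem 1 (Nobel)** *Let $\Pi_n$ denote the range of the partitioning rule $\psi_n$, $n\ge1$. Assume that, as $n\to\infty$,*

*(a) $m(\Pi_n:V)=o(n)$ for each compact $V\subseteq\mathbb{R}^d$;*

*(b) $\log\Delta_n^*(\Pi_n)=o(n)$;*

*(c) for each $\gamma>0$ and $\delta\in(0,1)$, with probability one,*
$$\inf_{S:\,P(S)\ge1-\delta}P\{x:\operatorname{diam}(\psi_n[x]\cap S)>\gamma\}\to0 .$$

*Then the estimates (1) satisfy $\int|\hat r_n-r|^2\,dP\to0$ with probability one.*

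The law of $(X,Y)$ on $\mathbb{R}^d\times[-K,K]$ is arbitrary. The partitions may be infinite, may depend on the responses, and may have cells that contain no data. The sets $S$ that nearly attain the infimum in (c) may change with $n$ and with the data.

### 1.3 Outline

Section 2 proves a deviation bound for unions of cells, and deduces that sums over cells rarely have the wrong sign. Section 3 obtains Theorem 1 by rounding. Beyond elementary probability, these sections use only the inner regularity of $P$: every Borel set in $\mathbb{R}^d$ has compact subsets of nearly the same probability. Section 4, which is not needed for Theorem 1, treats conditional medians.

## 2 Preliminary Results

In this section $h:[-K,K]\to[-1,1]$ is a fixed Borel function, and
$$\rho(x)=E(h(Y)\mid X=x)\in[-1,1].$$
Sums over $X_i\in U$ run over the indices $i\le n$, and $a^+=\max(a,0)$.

**Lemma 1** *Assume (b), and let $k_n=o(n)$ be nonrandom. Let $\mathcal U_n$ consist of all unions of at most $k_n$ cells taken from a single partition in $\Pi_n$. Then, with probability one,*
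$$D_n=\sup_{U\in\mathcal U_n}\Bigl[\int_U\rho\,dP-\frac1n\sum_{X_i\in U}h(Y_i)\Bigr]\to0 .$$

**Proof:** On a set of at most $n$ points, a member of $\mathcal U_n$ picks out at most $k_n$ blocks of an induced partition. The number of subsets so obtained is therefore at most
$$N_n=\Delta_n^*(\Pi_n)\sum_{j\le k_n}\binom nj\ \le\ \Delta_n^*(\Pi_n)\,\theta^{-k_n}(1+\theta)^n,$$
where the inequality holds for every $\theta\in(0,1)$ by the binomial theorem. Since $\theta$ may be arbitrarily small, $\log N_n=o(n)$.

Take an independent copy $(X_i',Y_i')_{i\le n}$ of $T_n$, and independent fair signs $\sigma_1,\dots,\sigma_n$ that are independent of both samples. Put
$$\xi_i(U)=h(Y_i')\,I\{X_i'\in U\}-h(Y_i)\,I\{X_i\in U\},$$
so that $nD_n=\sup_U E\bigl[\sum_i\xi_i(U)\mid T_n\bigr]$. For $\lambda>0$,
$$E\,e^{\lambda nD_n}\ \le\ E\sup_U e^{\lambda\sum_i\xi_i(U)}\ =\ E\sup_U e^{\lambda\sum_i\sigma_i\xi_i(U)}\ \le\ N_n^2(\cosh2\lambda)^n .$$
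The first step is Jensen's inequality. The second holds because exchanging the $i$th pairs of the two samples preserves their joint law and reverses the sign of $\xi_i(U)$ for every $U$. For the third, condition on both samples. The vector $(\xi_i(U))_{i\le n}\in[-2,2]^n$ then takes at most $N_n^2$ values. Bound the supremum by the sum over these values, and average over the signs.

Since $\cosh2\lambda\le e^{2\lambda^2}$, Markov's inequality gives
$$\mathbb P\{D_n>3\lambda\}\le N_n^2\,e^{-\lambda^2n},$$
which is summable for every $\lambda>0$. Also $D_n\ge0$, because $\emptyset\in\mathcal U_n$. The Borel–Cantelli lemma completes the proof. □

**Remark:** We keep the standing measurability convention of Nobel (1996, Section 2). With partitions regarded as maps $\pi:\mathbb{R}^d\to\mathbb N$, each member of $\Pi_n$ is the pointwise limit of a sequence from a fixed countable subfamily. The members of $\mathcal U_n$ are the sets $\pi^{-1}(J)$ with $|J|\le k_n$, so the suprema above equal suprema over countably many sets.

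The next result is the main step.

**Proposition 1** *Assume (a), (b) and (c). Let $W_n$ be the union of the cells $A\in\psi_n(T_n)$ for which $\sum_{X_i\in A}h(Y_i)\le0$. Then, with probability one,*
$$\int_{W_n}\rho^+\,dP\to0 .$$

**Proof:** Let $L=\{\rho>0\}$ and fix $\delta\in(0,1)$. Choose a compact set $V\subseteq L$ with $P(L\setminus V)\le\delta$. The sets $V^\gamma=\{x:\operatorname{dist}(x,V)\le\gamma\}$ decrease to $V$ as $\gamma\downarrow0$, so we may choose $\gamma>0$ with $P(V^\gamma\setminus V)\le\delta$. These choices do not involve the data. By (a), Lemma 1 applies with $k_n=m(\Pi_n:V)$, which is finite for large $n$.

Fix an outcome for which $D_n\to0$ and the limit in (c) holds with this $\gamma$ and $\delta$. For all large $n$ there is a set $S_n$ with $P(S_n^c)\le\delta$ such that
$$B_n=\{x:\operatorname{diam}(\psi_n[x]\cap S_n)>\gamma\}$$
has $P(B_n)\le\delta$. (As the outcome is fixed, $S_n$ need not depend measurably on the data.)

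Let $U_n$ be the union of those cells in $W_n$ that meet $V\cap S_n$. There are at most $k_n$ such cells, and each has a nonpositive sum. Hence
$$\int_{U_n}\rho\,dP\le D_n.\tag{2}$$

We claim that $U_n$ and $W_n\cap L$ agree outside the set
$$E_n=(L\setminus V)\cup(V^\gamma\setminus V)\cup S_n^c\cup B_n,$$
which has probability at most $4\delta$. Indeed, let $x\notin E_n$.

- If $x\in W_n\cap L$, then $x$ itself lies in $V\cap S_n$, so $x\in U_n$.
- If $x\in U_n$, then $x\in W_n$. The set $\psi_n[x]\cap S_n$ has diameter at most $\gamma$, and it contains both $x$ and a point of $V$. Thus $x\in V^\gamma$, and so $x\in V\subseteq L$.

Since $|\rho|\le1$, the claim and (2) give
$$\int_{W_n}\rho^+\,dP=\int_{W_n\cap L}\rho\,dP\ \le\ \int_{U_n}\rho\,dP+4\delta\ \le\ D_n+4\delta .$$
Let $n\to\infty$, and then let $\delta\to0$ along a sequence. □

## 3 Proof of Theorem 1

Fix $t\in[-K,K]$ and take $h(y)=(y-t)/(2K)$, so that $\rho=(r-t)/(2K)$. Every cell $A$ on which $\hat r_n\le t$ satisfies $\sum_{X_i\in A}h(Y_i)\le0$. This includes cells without data, where the sum is zero. In the same way, every cell on which $\hat r_n\ge t$ has a nonpositive sum for $-h$. Proposition 1, applied to $h$ and to $-h$, shows that with probability one
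$$e_n(t)=\int_{\{\hat r_n\le t\}}(r-t)^+\,dP+\int_{\{\hat r_n\ge t\}}(t-r)^+\,dP\to0.\tag{3}$$

Now fix $\epsilon>0$, and let $G$ be the finite set of integer multiples of $\epsilon$ in $[-K,K]$. For all $u,v\in[-K,K]$,
$$|u-v|\le\epsilon+\sum_{t\in G}\Bigl[(v-t)^+I\{u\le t\}+(t-v)^+I\{u\ge t\}\Bigr].\tag{4}$$
This is clear if $|u-v|\le\epsilon$. Otherwise, rounding $u$ in the direction of $v$ gives a point $t\in G$ whose term is at least $|u-v|-\epsilon$.

Put $u=\hat r_n(x)$ and $v=r(x)$ in (4) and integrate:
$$\int|\hat r_n-r|^2\,dP\ \le\ 2K\int|\hat r_n-r|\,dP\ \le\ 2K\Bigl(\epsilon+\sum_{t\in G}e_n(t)\Bigr).$$
By (3), the right side tends to $2K\epsilon$ with probability one. Letting $\epsilon\to0$ along a sequence proves the theorem. □

## 4 Estimation of Conditional Medians

A different choice of $h$ gives Theorem 3 of Nobel (1996). Let
$$q(x)=\inf\bigl\{a:\mathbb P\{Y\le a\mid X=x\}\ge1/2\bigr\}$$
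be the conditional median. Let $\hat q_n(x)$ be the lower median of the responses in the cell $\psi_n[x]$, or zero if that cell contains no data.

**Theorem 2 (Nobel)** *Assume (a), (b) and (c). Suppose that for $P$-almost every $x$,*
$$\mathbb P\{q(x)<Y\le q(x)+\epsilon\mid X=x\}>0\quad\text{for all }\epsilon>0.\tag{5}$$
*Then $\int|\hat q_n-q|\,dP\to0$ with probability one.*

**Proof:** In the setting of Proposition 1, for every $\eta>0$,
$$P(W_n\cap\{\rho>0\})\le P\{0<\rho<\eta\}+\eta^{-1}\int_{W_n}\rho^+\,dP .$$
Letting $n\to\infty$ and then $\eta\to0$ shows that $P(W_n\cap\{\rho>0\})\to0$ with probability one.

Fix $t\in[-K,K]$. For $h(y)=I\{y>t\}-1/2$ we have $\{\hat q_n\le t\}\subseteq W_n$, and $\rho>0$ on $\{q>t\}$ by the definition of $q$. For $h(y)=I\{y<t\}-1/2$ we have $\{\hat q_n\ge t\}\subseteq W_n$, and $\rho>0$ almost everywhere on $\{q<t\}$ by (5). Hence, with probability one,
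$$P\{\hat q_n\le t<q\}+P\{q<t\le\hat q_n\}\to0 .$$
As $|q-t|\le2K$, this gives (3) with $\hat q_n$ and $q$ in place of $\hat r_n$ and $r$. Integrating (4) finishes the proof as before. □
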